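# An all-or-nothing transition for the $\mathcal R$-norm inductive bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when two-layer ReLU networks of minimum $\mathcal R$-norm stop memorizing a sparse parity and start computing it. For a parity of $k$ out of $d$ bits, with $k\to\infty$ and $k\le\sqrt d/\log^2d$, the change is abrupt and occurs at
$$n_*=\frac{8\pi^3}{\Gamma(1/4)^4}\,k^2d\approx1.4355\,k^2d$$
examples. With $0.99n_*$ examples, the interpolant is asymptotically uncorrelated with the target. With $1.01n_*$ examples, its test error tends to zero, and for even $k\le\frac12\log_2d$ it is exactly right on all $2^d$ inputs. Maximum-margin networks have the same threshold. The cause is a direct-sum theorem: no neuron is useful both for representing the target and for memorizing the sample. For noisy sums of parities, this theorem shows that the learned Fourier coefficients converge to the solution of an explicit square-root Lasso.

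## 1 Introduction

A wide network can fit its training set in many ways, and generalization depends on which fit is selected. For two-layer ReLU networks with weight decay, the selection is governed by the $\mathcal R$-norm of Savarese et al. (2019) and Ongie et al. (2020), defined in Section 2.2. We study the interpolation problem and its maximum-margin counterpart:
$$\inf_g\|g\|_{\mathcal R}\quad\text{s.t.}\quad g(x_i)=y_i\quad\forall i\in[n],\tag{VP}$$
$$\inf_g\|g\|_{\mathcal R}\quad\text{s.t.}\quad y_ig(x_i)\ge1\quad\forall i\in[n].\tag{MM}$$

Ardeshir, Hsu and Sanford (2023) analyzed (VP) for the parity of $d$ bits. They showed that parity has $\mathcal R$-norm $\Theta(d)$, attained by averaging over many directions. They also showed that (VP) fails with $o(d^2/\sqrt{\log d})$ random examples and reaches clipped squared error $\epsilon$ with $O(d^3/\epsilon^2)$.

Their lower bound compares a network that computes parity with one that only memorizes the sample. The same comparison underlies the circuit-efficiency account of grokking (Varma et al., 2023), which predicts a sharp transition at the dataset size where the two have equal norm. Comparing two candidates does not identify the minimizer, however. A network whose neurons do some of each job could be cheaper than both, and learning could then be gradual.

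**Key message.** For sparse parities, such hybrids gain nothing. A neuron that correlates with a parity must be nearly proportional to a short integer vector, and there are too few such vectors to fit the randomness of the sample. Hence the costs of generalizing and of memorizing add, and the minimizer spends its whole budget on the cheaper of the two.

### 1.1 Our contributions

In the following statements, $k\to\infty$ arbitrarily slowly, $k\le\sqrt d/\log^2d$, and $n/n_*\to\gamma\in(0,\infty)$.

**Informal Theorem 1** (Generalization is all-or-nothing). *Label uniform points of $\{\pm1\}^d$ by a parity of $k$ bits. With high probability, every near-minimizer of (VP) or (MM) behaves as follows.*

- *If $\gamma<1$, its mean absolute test error is at least $1-o(1)$. Almost all of its weight is on neurons nearly orthogonal to the relevant coordinates.*
- *If $\gamma>1$, its mean absolute test error is $o(1)$. Almost all of its weight is on neurons near the normalized sign vectors of the relevant coordinates.*

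This is proved in Section 5.1. The second item holds for all $k=o(d)$. At this sample size, the usual norm-based generalization bound is of constant order.

**Informal Theorem 2** (Exact recovery at the same threshold). *If $k$ is even, $2^k\le\sqrt d$ and $\gamma>1$, then with high probability every solution of (VP) equals the parity on the entire cube.*

**Informal Theorem 3** (Interpolation acts as a square-root Lasso). *Let the labels be a fixed combination $\sum_j\beta_j\chi_{S_j}$ of well-separated parities, plus noise of variance $\sigma^2$. The interpolant's coefficients on these parities converge to the minimizers of*
$$t\mapsto\sum_j\frac{|S_j|}{k}|t_j|+\sqrt\gamma\,\sqrt{\|\beta-t\|^2+\sigma^2}.$$

These two results are stated formally in Sections 5.2 and 6.

### 1.2 Related work

**Parities and variational norms.** The closest work is Ardeshir et al. (2023), whose averaging construction we use. Wei et al. (2019) and Telgarsky (2023) give margin-based upper bounds for two-bit parities. Morwani et al. (2024) identify maximum-margin networks for sparse parity on the full dataset, with a polynomial activation. These works do not locate a threshold in the sample size.

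**Grokking and sharp transitions.** Varma et al. (2023) and Merrill et al. (2023) give empirical evidence that memorizing and generalizing subnetworks compete. Kur et al. (2026) prove a zero–one law for sparse linear regression, using a norm designed as an infimal convolution of a sparse and a dense penalty. We show that the $\mathcal R$-norm acquires such a structure by itself. Wang et al. (2022) study exact recovery of a few planted neurons. Erba et al. (2025) give sharp asymptotics for quadratic activations, and Montanari and Wang (2026) study thresholds for gradient descent. We borrow the term "all-or-nothing" from sparse regression (Reeves et al., 2019).

**Memorization and spin glasses.** Bubeck et al. (2020) determine the weight needed for approximate memorization up to logarithmic factors. We need exact interpolation and the leading constant. Our lower bound uses Lindeberg replacement (Chatterjee, 2006) and the ground-state formula for spherical spin glasses (Chen and Sen, 2017; Jagannath and Tobasco, 2017). The matching construction adapts the Hessian ascent of Subag (2021). Its description as a controlled diffusion is related to work of Montanari and Zhou (2024) on projection pursuit.

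## 2 Preliminaries

### 2.1 Notation

Limits are taken as $d\to\infty$. "With high probability" (w.h.p.) means with probability tending to one. The $o(\cdot)$ terms in such statements are deterministic and uniform over neurons and networks. Constants $C,c>0$ may depend on parameters that are held fixed.

We write $\|\cdot\|$ for the Euclidean norm. Norms $\|\cdot\|_{L^p}$ and inner products $\langle\cdot,\cdot\rangle$ refer to the uniform measure on $\{\pm1\}^d$. The empirical inner product and norm are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. Let $\chi_S(x)=\prod_{j\in S}x_j$ and $\hat g(S)=\langle g,\chi_S\rangle$. Let $\varphi(z)=\max\{z,0\}$, and let $\operatorname{clip}$ denote truncation to $[-1,1]$. The standard probabilistic inequalities we use can be found in Boucheron et al. (2013) and Vershynin (2018).

### 2.2 $\mathcal R$-norm and residual neurons

A *neuron* is a function $r_a(x)=\varphi(w\cdot x+b)$, where $a=(w,b)$ lies in $\mathcal A=\{\|w\|\le1,\ |b|\le\sqrt d\}$. A *network* is a representation
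$$g(x)=\int_{\mathcal A}r_a(x)\,\mu(da)+v\cdot x+v_0$$
with $\mu$ a signed measure. Its *cost* is the total variation $|\mu|=|\mu|(\mathcal A)$. The norm $\|g\|_{\mathcal R}$ is the least cost of a network that equals $g$ on the ball of radius $\sqrt d$. Let $V$ denote the value of (VP), which is attained (Parhi and Nowak, 2021).

Let $\Pi$ be the $L^2$ projection onto affine functions, and put $\tilde r_a=r_a-\Pi r_a$. On the cube, $g=\int\tilde r_a\,d\mu+\Pi g$. Since $\varphi$ is Lipschitz and affine functions are subgaussian,
$$\|\tilde r_a\|_{\psi_2}\le C,\qquad\|\tilde r_a-\tilde r_{a'}\|_{\psi_2}\le C\|a-a'\|.\tag{1}$$

### 2.3 Data model

The examples are i.i.d., with $x$ uniform on $\{\pm1\}^d$ and
$$y=f(x)+\xi,\qquad f=\sum_{j=1}^J\beta_j\chi_{S_j}.$$
Here $J$ and the coefficients $\beta_j\ne0$ are fixed. The noise $\xi$ is independent of $x$ and has a fixed bounded law with mean zero and variance $\sigma^2\ge0$. Throughout, we assume
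$$k\to\infty,\quad k=o(d),\quad\frac{|S_j|}k\to\kappa_j\in(0,\infty),\quad|S_j\triangle S_l|\ge ck\ \ (j\ne l),\quad\frac n{n_*}\to\gamma\in(0,\infty).$$
Put $S=\bigcup_jS_j$. The *sampled parity dataset* is the case $y=\chi_S(x)$ with $|S|=k$. Define
$$\Lambda=\int_0^1\frac{dq}{\sqrt{2\pi}\,(1-q^2)^{1/4}}=\frac{2\pi}{\Gamma(1/4)^2}\approx0.478 .$$
Then $n_*=2\pi\Lambda^2k^2d$, so
$$\Lambda^{-1}\sqrt{n/d}=(\sqrt\gamma+o(1))\sqrt{2\pi}\,k.\tag{2}$$
Since $n/d\to\infty$, the matrix $\frac1n\sum_ix_ix_i^\top$ is w.h.p. within $o(1)$ of $I$ in operator norm.

Let $h$ be a uniformly bounded function of $x$ and of independent randomness. We measure how much a neuron overfits $h$ by
$$Z_h(a)=\sqrt{n/d}\,\big(\langle h,\tilde r_a\rangle_n-\mathbb E[h\tilde r_a]\big).$$
Call $\mathcal B\subset\mathcal A$ *thin* if every $(w,b)\in\mathcal B$ has $w$ within $o(1)$ of a vector with $o(d)$ nonzero entries.

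**Lemma 1.** *Let $\mathcal B$ be thin and $0<\epsilon\le1$.*

1. *We have $\mathbb E\sup_{\mathcal A}|Z_h|\le C$, $\ \mathbb E\sup_{\mathcal B}|Z_h|=o(1)$, and*
$$\mathbb E\sup_{\|a-a'\|\le\epsilon}|Z_h(a)-Z_h(a')|\le C\epsilon\sqrt{\log(3/\epsilon)}.$$
2. *Consider the networks with $|\mu|(\mathcal B)=O(k)$ and $|\mu|(\mathcal B^c)+\|\Pi g\|_{L^2}=o(k)$. W.h.p., the training and test averages of any fixed Lipschitz loss differ by $o(1)$, uniformly over these networks.*

*Proof.* By (1), $Z_h$ has subgaussian increments of size $C\min\{1,\|a-a'\|\}/\sqrt d$. The $\epsilon$-covering number of $\mathcal A$ is at most $\sqrt d\,(C/\epsilon)^{d+1}$. That of $\mathcal B$ is $e^{o(d)}$ for each fixed $\epsilon$. Dudley's inequality gives part 1.

For part 2, take $h$ to be an independent random sign. Affine functions of unit norm have Rademacher complexity $O(\sqrt{d/n})$. So the given class has Rademacher complexity $o(k)\sqrt{d/n}=o(1)$. Symmetrization and contraction finish the proof. ∎

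## 3 The costs of generalizing and of memorizing

### 3.1 Parity costs $\sqrt{2\pi}\,k$ and uses a thin set of neurons

For $k\ge2$, put
$$I_k=\frac1\pi\int_0^\infty\frac{|\sin t|^k}{t^2}\,dt=\frac1\pi\int_0^{\pi/2}\sin^{k-2}t\,dt,\qquad R_k=\frac{\sqrt k}{I_k}=(1+o(1))\sqrt{2\pi}\,k.$$
The two integrals agree because $\sum_{m\in\mathbb Z}(t+m\pi)^{-2}=\sin^{-2}t$.

**Lemma 2.** *If $|S|=k\ge2$, every neuron satisfies*
$$|\hat r_a(S)|\le\frac{\|w_S\|_1}{\sqrt k\,R_k}\le\frac1{R_k}.$$
*Some network with $v=0$ equals $\chi_S$ on the cube and has cost at most $R_k$ for even $k$, and at most $R_{k+1}$ for odd $k$.*

*Proof.* The identity $\varphi(z)=\frac z2+\frac1\pi\int_0^\infty(1-\cos tz)\,t^{-2}dt$ gives
$$\hat r_a(S)=-\frac1\pi\int_0^\infty\cos\Big(tb+\frac{k\pi}2\Big)P(t)\frac{dt}{t^2},\qquad P(t)=\prod_{j\in S}\sin(tw_j)\prod_{j\notin S}\cos(tw_j).\tag{3}$$
By Hölder's inequality, $|\hat r_a(S)|\le I_k\prod_{j\in S}|w_j|^{1/k}\le I_k\|w_S\|_1/k$.

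For even $k$, equality holds at $w=\mathbf 1_S/\sqrt k$, $b=0$. Hence, for $s$ uniform on $\{\pm1\}^S$,
$$\mathbb E_s\big[\chi_S(s)\varphi(s\cdot x_S/\sqrt k)\big]=\pm\chi_S(x)/R_k,$$
with a sign depending only on $k$. For odd $k$, use the network for $k+1$ bits with its last input fixed to $1$. ∎

Let $\eta=\max\{1/\log k,(k/d)^{1/4}\}$, which tends to zero. Define
$$\mathcal A_j=\{a:|\hat r_a(S_j)|\ge\eta/k\}\quad(1\le j\le J),\qquad\mathcal A_0=\mathcal A\setminus\bigcup_{j\ge1}\mathcal A_j.$$

**Lemma 3.** *The sets $\mathcal A_1,\dots,\mathcal A_J$ are thin, and they are pairwise disjoint for large $d$.*

*Proof.* Let $a\in\mathcal A_j$, put $k_j=|S_j|$, and apply (3) to $S_j$. Since $|P(t)|\le(t/\sqrt{k_j})^{k_j}$, the range $t\le\sqrt{k_j}/2$ contributes $O(2^{-k_j})$.

For all $u\in\mathbb R$ and $U>0$, we have $\int_0^U|\sin ut|^{k_j}dt\le CU/\sqrt k$. A dyadic decomposition and Hölder's inequality then show that the range $t\ge U$ contributes at most $C/(U\sqrt k)$. Take $U=C'\sqrt k/\eta$ with $C'$ large. The remaining range contributes at least $\eta/(2k)$, so it contains a point $t$ with $|P(t)|\ge c\eta/\sqrt k\ge1/k$.

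Because $|\cos u|\le e^{-u^2/2}$ for $|u|\le\pi/2$, we can write
$$w=\frac\pi{2t}(m+e),\qquad\|e\|^2\le\log k,\qquad\|m\|^2\le Ck/\eta^2=o(d),$$
where $m\in\mathbb Z^d$ is odd exactly on $S_j$. The vector $m$ has $o(d)$ nonzero entries, and $\|e\|/t=o(1)$. Thus $\mathcal A_j$ is thin.

Suppose also that $a\in\mathcal A_l$, with corresponding vectors $m',e'$. All but $o(k)$ coordinates $i$ satisfy
$$|m_i|,|m_i'|\le k^{1/8},\qquad|e_i|,|e_i'|\le k^{-1/4}.$$
After possibly exchanging $j$ and $l$, we can choose such coordinates $i\in S_j\setminus S_l$ and $p\in S_l$. The vectors $m+e$ and $m'+e'$ are parallel, so $m_im_p'-m_pm_i'=o(1)$. But this number is an odd integer, a contradiction. ∎

### 3.2 Memorization costs $\Lambda^{-1}\sqrt{n/d}$

Let $\mathcal H$ be the set of linear combinations $h$ of $\chi_{S_1},\dots,\chi_{S_J},\xi$ with $\mathbb Eh^2=1$. A *fixed* $h\in\mathcal H$ is one whose coefficients do not depend on $d$.

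**Proposition 4.** *W.h.p., $|Z_h(a)|\le\Lambda\big(1-\|w_S\|^2/15\big)+o(1)$ for all $h\in\mathcal H$ and $a\in\mathcal A$.*

The proof, in Appendix A.1, fixes the few large coordinates of $w$ and compares what remains with a spherical spin glass.

**Proposition 5.** *Suppose $k\le\sqrt d/\log^2d$, and fix $h\in\mathcal H$. W.h.p., some network with $v=0$ and cost at most $(1+o(1))\Lambda^{-1}\sqrt{n/d}$ takes the value $h(x_i,\xi_i)$ at every $x_i$.*

This network, built in Appendix A.2, is an average of neurons whose weight vector is the endpoint of a diffusion. The diffusion slightly raises the variance of $w\cdot x_i$ at positive examples and lowers it at negative ones.

## 4 The two costs add

Write $\bar\mu$ for the total variation measure of $\mu$ divided by $\sqrt{2\pi}\,k$. The next theorem charges each learned coefficient, and the gap between training and test correlation, to disjoint parts of $\bar\mu$.

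**Theorem 6** (Direct sum). *Fix $K$. W.h.p., every network with $|\mu|\le Kk$ and $\frac1n\sum_i|g(x_i)|\le|\langle y,g\rangle_n|+K$ satisfies $\|\Pi g\|_{L^2}=o(k)$ and*
$$\kappa_j|\hat g(S_j)|\le\bar\mu(\mathcal A_j)+o(1)\qquad(1\le j\le J),\tag{4}$$
$$\sqrt\gamma\,\sup_{h\in\mathcal H}\big(\langle h,g\rangle_n-\mathbb E[hg]\big)\le\int_{\mathcal A_0}\Big(1-\frac{\|w_S\|^2}{15}\Big)d\bar\mu+o(1).\tag{5}$$

*Proof.* We first control the affine part, which is not penalized. Put $N=k+\|\Pi g\|_{L^2}$. Lemma 2 gives $\mathbb E[yg]=O(1)$. Moreover,
$$\langle h,g\rangle_n-\mathbb E[hg]=\sqrt{d/n}\int Z_h\,d\mu+\langle h,\Pi g\rangle_n.\tag{6}$$
By a second-moment bound, the last term is $O(\sqrt{d/n})\|\Pi g\|_{L^2}$ in probability, uniformly in $g$ and $h\in\mathcal H$. Since $y$ is a multiple of an element of $\mathcal H$, we get $\langle y,g\rangle_n=o(N)$. By hypothesis, $\frac1n\sum_i|g(x_i)|=o(N)$.

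The functions $g/N$ lie in a class of Rademacher complexity $O(\sqrt{d/n})=o(1)$, so $\|g\|_{L^1}=o(N)$. Also $\|g\|_{L^3}\le CN$ by (1). Therefore
$$\|\Pi g\|_{L^2}\le\|g\|_{L^1}^{1/4}\|g\|_{L^3}^{3/4}=o(N),$$
which means $\|\Pi g\|_{L^2}=o(k)$.

Lemma 2 gives $|\hat g(S_j)|\le|\mu|(\mathcal A_j)/R_{|S_j|}+K\eta$, which is (4). In (6), the affine term is now $o(1)$. The thin sets $\mathcal A_1,\dots,\mathcal A_J$ also contribute $o(1)$, by Lemma 1 and linearity in $h$. On $\mathcal A_0$, Proposition 4 and (2) give (5). ∎

## 5 Generalization from the sampled parity dataset is all-or-nothing

### 5.1 A sharp threshold at $n_*$ samples

Let $\mathcal V$ be the set of vectors with entries $\pm1/\sqrt k$ on $S$ and zero elsewhere. The value of (MM) is at most $V$, so the next theorem covers near-minimizers of both problems.

**Theorem 7.** *For the sampled parity dataset, w.h.p. every network with $\min_iy_ig(x_i)\ge1$ and $|\mu|\le V+o(k)$ satisfies the following.*

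1. *If $\gamma<1$ and $k\le\sqrt d/\log^2d$, then $\int\|w_S\|^2d\bar\mu=o(1)$. Both $g$ and $\operatorname{clip}\circ g$ have correlation $o(1)$ with $\chi_S$. In particular, both have $L^1$ and $L^2$ error at least $1-o(1)$.*
2. *If $\gamma>1$, then $\int\operatorname{dist}(w,\mathcal V)^2d\bar\mu=o(1)$. Moreover, $\|g-\chi_S\|_{L^1}=o(1)$ and $\|\operatorname{clip}\circ g-\chi_S\|_{L^2}=o(1)$.*

*In both cases, $|\mu|=(\min\{1,\sqrt\gamma\}+o(1))\sqrt{2\pi}\,k$.*

*Proof.* Put $A=\bar\mu(\mathcal A_1)$, $B=\bar\mu(\mathcal A_0)$ and $D=\int_{\mathcal A_0}\|w_S\|^2d\bar\mu$. Then
$$1\le A+\frac{B-D/15}{\sqrt\gamma}+o(1),\qquad A+B\le\min\{1,\sqrt\gamma\}+o(1).\tag{7}$$
The second inequality follows from Lemma 2 and, when $\gamma<1$, Proposition 5. The first follows from Theorem 6 with $h=y$, since $\frac1n\sum_i|g(x_i)|=\langle y,g\rangle_n\ge1$. Together they give the stated value of $|\mu|$.

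*Case $\gamma<1$.* By (7), $(1-\sqrt\gamma)A+D/15=o(1)$. This gives $\int\|w_S\|^2d\bar\mu=o(1)$, and (4) gives $\hat g(S)=o(1)$.

For the clipped network, let $\Delta u(x)=\sum_{j\in S}(u(x^{j})-u(x))$, where $x^j$ is $x$ with bit $j$ flipped. If $\psi$ is convex and $1$-Lipschitz, then $\Delta\psi(u)\ge-|\Delta u|$; this is the discrete form of Kato's inequality. Since $\Delta\psi(u)$ has mean zero, $\|\Delta\psi(u)\|_{L^1}\le2\|\Delta u\|_{L^1}$. Applying this to each neuron, and using $|\hat r_a(\{j\})|\le|w_j|$, we obtain
$$\|\Delta g\|_{L^1}\le6\int\|w_S\|\,d|\mu|+2\|\Pi g\|_{L^2}=o(k).$$
Up to a constant, clipping is a difference of two ReLUs, so $\|\Delta(\operatorname{clip}\circ g)\|_{L^1}=o(k)$. The claim follows from $\langle\Delta u,\chi_S\rangle=-2k\hat u(S)$.

*Case $\gamma>1$.* Now (7) gives $B=o(1)$. Lemma 1(2), applied to the hinge loss, yields $\mathbb E(1-\chi_Sg)_+=o(1)$. By (4), $\hat g(S)\le1+o(1)$. Hence
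$$\|g-\chi_S\|_{L^1}=2\,\mathbb E(1-\chi_Sg)_++\hat g(S)-1=o(1),$$
and the clipped $L^2$ bound follows. Since $\hat g(S)=1+o(1)$, Lemma 2 gives $\int(1-\|w_S\|_1/\sqrt k)\,d\bar\mu=o(1)$. The integrand is at least $\operatorname{dist}(w,\mathcal V)^2/2$. ∎

**Remark 1** (No skip connection). Both constructions in Section 3 have $v=0$. So Theorem 7 also covers ordinary two-layer networks of unbounded width that minimize the sum of squared weights, with unpenalized biases.

**Remark 2** (Positive weight decay). Assume $k\le\sqrt d/\log^2d$. Fix $\lambda>0$ and a convex loss $\ell\ge0$ with $\ell'(0)<0$. Let $g$ minimize $\frac1n\sum_i\ell(y_ig(x_i))+\lambda|\mu|/k$, and put $m=\langle y,g\rangle_n$.

Comparison with the zero network gives $|\mu|=O(k)$, $m\ge0$ and $\frac1n\sum_i(y_ig(x_i))_-=O(1)$. So Theorem 6 applies, and $m=O(1)$. Comparison with $m$ times a solution of (VP) gives $|\mu|\le mV$, by Jensen's inequality. Thus (7) holds with the terms $1$ and $\min\{1,\sqrt\gamma\}$ multiplied by $m$.

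Consequently $\hat g(S)=o(1)$ when $\gamma<1$, and the generalization gap for Lipschitz losses is $o(1)$ when $\gamma>1$. The boundary does not depend on $\lambda$, as Varma et al. (2023) predicted.

### 5.2 Exact recovery above the threshold

**Theorem 8.** *Consider the sampled parity dataset with $k$ even, $2^k\le\sqrt d$ and $\gamma>1$. W.h.p., $V=R_k$, and every minimum-cost interpolating network uses only weights $w\in\mathcal V$ and equals $\chi_S$ on all of $\{\pm1\}^d$.*

The proof, in Appendix B, constructs an exact dual certificate. Moving a neuron from $\mathcal V$ a small distance $\tau$ into the irrelevant coordinates loses correlation of order $\tau/\sqrt k$, because of the kink of the ReLU. The same move gains only $O(\tau/k)$ by overfitting.

## 6 Generality of the direct sum: noisy sums of parities

Define
$$\mathcal L(t)=\sum_{j=1}^J\kappa_j|t_j|+\sqrt\gamma\,\sqrt{\|\beta-t\|^2+\sigma^2}.$$
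This is a population version of the square-root Lasso of Belloni et al. (2011).

**Theorem 9.** *Suppose $k\le\sqrt d/\log^2d$. W.h.p., $V=(\min\mathcal L+o(1))\sqrt{2\pi}\,k$, and every interpolating network of cost at most $V+o(k)$ satisfies*
$$\operatorname{dist}\big((\hat g(S_j))_{j\le J},\ \arg\min\mathcal L\big)=o(1).$$
*If $\sigma=0$, then $\|g-f\|_{L^1}=o(1)$ when $\gamma>\|\kappa\|^2$, and $\|g-f\|_{L^1}\ge\min_j|\beta_j|-o(1)$ when $\gamma<\|\kappa\|^2$.*

*Proof.* Fix a minimizer $t$ of $\mathcal L$. Represent $\sum_jt_j\chi_{S_j}$ by Lemma 2, and fit the residual labels by Proposition 5. By (2), this interpolant has $\bar\mu(\mathcal A)\le\mathcal L(t)+o(1)$.

Conversely, take any interpolant of cost $O(k)$ and put $t_j=\hat g(S_j)$. Uniformly over $\mathcal H$, we have $\langle h,g\rangle_n=\langle h,y\rangle_n=\mathbb E[hy]+o(1)$. So the supremum in (5) equals $\sqrt{\|\beta-t\|^2+\sigma^2}+o(1)$. Adding (4) and (5) over the disjoint sets gives $\bar\mu(\mathcal A)\ge\mathcal L(t)-o(1)$. Since $\mathcal L$ is continuous and coercive, the first two claims follow.

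Let $\sigma=0$. If $\gamma>\|\kappa\|^2$, then $\beta$ is the unique minimizer. By (4), $\bar\mu(\mathcal A_0)=o(1)$, and Lemma 1(2) applies to the absolute loss. If $\gamma<\|\kappa\|^2$, every minimizer has a zero coordinate. Otherwise the first term of $\mathcal L$ would have a gradient of norm $\|\kappa\|$, which the $\sqrt\gamma$-Lipschitz second term cannot cancel. ∎

When $s=\sqrt{\|\beta-t\|^2+\sigma^2}$ is positive at a minimizer $t$, the optimality conditions read
$$t_j=\operatorname{sign}(\beta_j)\big(|\beta_j|-\kappa_js/\sqrt\gamma\big)_+.$$
Parities therefore enter in decreasing order of $|\beta_j|/|S_j|$. Without noise, the error jumps to zero at $n=2\pi\Lambda^2d\sum_j|S_j|^2$, whatever the coefficients are. For a single noisy parity with $\beta_1=\kappa_1=1$, the limiting coefficient is $0$ for $\gamma\le1+\sigma^2$ and $1-\sigma/\sqrt{\gamma-1}$ beyond that point.

## 7 Conclusion and future work

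For sparse parities, the $\mathcal R$-norm finds the relevant coordinates exactly when using them becomes cheaper than memorizing. Three questions are not settled here.

First, for $\sqrt d/\log^2d<k=o(d)$, we prove success above $n_*$ but not failure below it. For $k=\Theta(d)$, the set $\mathcal V$ is no longer thin. The many directions used to represent parity may then also help to memorize.

Second, below the threshold we control $g$ and its truncation, but not its sign. A component of size $o(1)$ could still affect classification accuracy.

Third, our results concern global minimizers and do not bound the time a training algorithm needs to reach them.

## Appendix A. Proofs for Section 3

### A.1 Proof of Proposition 4

We use the upper bound in the zero-temperature Crisanti–Sommers formula.

**Fact 10** (Jagannath and Tobasco, 2017, equation (1.2.3)). *Let $\zeta(q)=\sum_{m=1}^P\zeta_mq^m$ with all $\zeta_m\ge0$. Let $G$ be a centered Gaussian process on the unit sphere of $\mathbb R^N$ with covariance $\zeta(z\cdot z')$. For every continuous, nonnegative, nonincreasing, concave $\phi$ on $[0,1]$,*
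$$\limsup_{N\to\infty}\frac{\mathbb E\max G}{\sqrt N}\le\frac12\Big(\zeta_1\phi(0)+\int_0^1\big(\zeta''\phi+1/\phi\big)\Big).$$

By rotation invariance, the linear term acts as the external field of strength $\sqrt{\zeta_1}$ in that reference.

**Lemma 11.** *Let $U,U'$ be centered processes on a set of size at most $e^{Ad}$, with $A$ fixed. Suppose their subgaussian norms are uniformly bounded and their covariances differ by at most $\delta$. Put $M=\max_a(nd)^{-1/2}\sum_{i\le n}U_i(a)$ for i.i.d. copies $U_i$, and define $M'$ likewise. If $n/d\to\infty$, then $|\mathbb EM-\mathbb EM'|\le2\sqrt{A\delta}+o(1)$, and $M-\mathbb EM\to0$ in probability.*

*Proof.* Fix $\lambda>0$. Put $s=\lambda\sqrt{d/n}$ and $F=\frac1{\lambda d}\log\sum_a\exp\big(s\sum_iU_i(a)\big)$. Then $0\le F-M\le A/\lambda$.

Inserting the $i$th summand changes $F$ by $\frac1{\lambda d}\log\mathbb G[e^{sU_i}]$, where $\mathbb G$ is a probability average over $a$ that is independent of $U_i$. For $s\le1$ and $1\le m\le3$, the $m$th derivative in $s$ of this logarithm is at most $C\,\mathbb G[|U_i|^me^{|U_i|}]\,\mathbb G[e^{|U_i|}]$ in absolute value. This quantity has bounded second moment. Hence
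$$\mathbb E\log\mathbb G[e^{sU_i}]=\tfrac{s^2}2\,\mathbb E\big(\mathbb G[U_i^2]-\mathbb G[U_i]^2\big)+O(s^3),\qquad\mathbb E\big(\log\mathbb G[e^{sU_i}]\big)^2=O(s^2).$$
Replacing the summands one at a time gives $|\mathbb EF-\mathbb EF'|\le\lambda\delta+O(\lambda^2\sqrt{d/n})$. The Efron–Stein inequality gives $\operatorname{Var}F=O(1/d)$. Both claims follow because $\lambda$ is arbitrary. ∎

*Proof of Proposition 4.* The set $\mathcal H$ is a sphere of fixed dimension, and $Z_h$ is linear in $h$. So it suffices to fix $h$ and $\rho\in[0,1]$, and to bound $Z_h$ from above on $\{\|w_S\|\ge\rho\}$.

**Step 1: a net.** Fix a small $\epsilon>0$. Given $(w,b)$, let $T=S\cup\{j:|w_j|>d^{-1/4}\}$, so that $|T|=o(d)$. Round $w_T$ towards zero to a vector $u\in\epsilon|T|^{-1/2}\mathbb Z^T$. Round $b$ and $\|w_{T^c}\|$ towards zero to multiples of $\epsilon$, and call the results $b$ and $\tau$.

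There are $e^{o(d)}$ possible tuples $(T,u,b,\tau)$. Each has $\|u\|^2+\tau^2\le1$ and $\|u\|\ge\rho-\epsilon$. The *slice* of a tuple consists of the points $(u+\tau z,b)$, where $z$ ranges over an $\epsilon$-net, of size at most $(3/\epsilon)^d$, of
$$\{z\in\mathbb R^{T^c}:\|z\|=1,\ \|z\|_\infty\le d^{-1/4}/\epsilon\}.$$
The slices together form an $O(\epsilon)$-net. By Lemma 1(1), it suffices to bound $Z_h$ on them and then let $\epsilon\to0$.

**Step 2: a Gaussian process.** Any set $W$ of at least $ck$ coordinates contains some $j$ with $|w_j|+|w_j'|=O(k^{-1/2})$. Flipping $x_j$ negates $\chi_W$ and changes $\tilde r_a$ by at most $4|w_j|$. So $\mathbb E[\chi_W\tilde r_a]$ and $\mathbb E[\chi_W\tilde r_a\tilde r_{a'}]$ are $O(k^{-1/2})$.

The function $\mathbb E[h^2\mid x]-1$ is a combination of the characters $\chi_{S_j\triangle S_l}$ with $j\ne l$. Hence
$$\operatorname{Cov}(h\tilde r_a,h\tilde r_{a'})=\langle\tilde r_a,\tilde r_{a'}\rangle+o(1).$$
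By Lemma 11, we may replace $Z_h$ by $G/\sqrt d$, where $G$ is Gaussian with covariance $\langle\tilde r_a,\tilde r_{a'}\rangle$. There are only $e^{o(d)}$ slices, so by Gaussian concentration it suffices to bound the expected maximum on each one. That expectation is zero if $\tau=0$, so assume $\tau\ge\epsilon$.

**Step 3: the covariance on a slice.** Put $B=u\cdot x+b$. Let $\Phi$ be the normal distribution function, and let $N,N'$ be standard normals with correlation $q=z\cdot z'$. We have an orthogonal decomposition
$$\tilde r_a=(I-\Pi)\,\mathbb E[r_a\mid x_T]+\Big(r_a-\mathbb E[r_a\mid x_T]-\sum_{j\notin T}\hat r_a(\{j\})x_j\Big).$$
By the central limit theorem, the law of $(z\cdot x,z'\cdot x)$ is uniformly within $o(1)$ of that of $(N,N')$ in quadratic Wasserstein distance. So the first part is within $o(1)$ in $L^2$ of a function that does not depend on $z$. By the Berry–Esseen theorem, $\hat r_a(\{j\})=\tau z_j(\mathbb E\Phi(B/\tau)+o(1))$ for $j\notin T$.

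Thus $\langle\tilde r_a,\tilde r_{a'}\rangle=\zeta_0+\zeta(q)+o(1)$, where $\zeta_0\ge0$ is constant on the slice and
$$\zeta(q)=\mathbb E\operatorname{Cov}\big(\varphi(B+\tau N),\varphi(B+\tau N')\mid B\big)-\tau^2\big(\mathbb E\Phi(B/\tau)\big)^2q.$$
The constant $\zeta_0$ does not affect the expected maximum. The Hermite expansion gives $\zeta(q)=\sum_{m\ge1}\zeta_mq^m$, with $\zeta_m\ge0$ and $\sum_mm\zeta_m\le1$. Gaussian integration by parts gives
$$\zeta_1=\tau^2\operatorname{Var}\Phi(B/\tau)\le\frac{\|u\|^2}{2\pi},\qquad\zeta''(q)=\frac{\tau^2\,\mathbb Ee^{-B^2/(\tau^2(1+q))}}{2\pi\sqrt{1-q^2}}\le\frac{\tau^2}{2\pi\sqrt{1-q^2}}.\tag{8}$$

**Step 4: the ground state.** Truncate $\zeta$ at degree $P$ and round its coefficients down to multiples of $P^{-2}$. This changes $\zeta$ by at most $2/P$ and preserves the upper bounds in (8) on $[0,1)$. Only finitely many polynomials arise, so Fact 10 applies uniformly over slices. By Lemma 11, the error caused by the change vanishes as $P\to\infty$ with $\epsilon$ fixed.

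Choose $\phi(q)=\sqrt{2\pi}(1-q^2)^{1/4}$. Up to $o(1)$, the expected maximum on the slice is at most
$$\frac12\Big(\frac{\|u\|^2}{\sqrt{2\pi}}+\tau^2\Lambda+\Lambda\Big)\le\Lambda-\frac12\Big(\Lambda-\frac1{\sqrt{2\pi}}\Big)\|u\|^2\le\Lambda\Big(1-\frac{\|u\|^2}{15}\Big).\qquad∎$$

### A.2 Proof of Proposition 5

We first show that the variances of the $w\cdot x_i$ can be steered simultaneously. We use this to fit the labels approximately, and then remove the residual with unused coordinates. For $\theta\in\mathbb R^n$, write
$$H(\theta)=\sum_i\theta_i\,(x_ix_i^\top-I)/d.$$

**Lemma 12.** *Suppose $n/d\to\infty$ and $n\log n=o(d^2)$. Fix $\epsilon\in(0,1)$ and a sequence $\delta\to0$. There are constants $K$ and $\varrho\in[2-\epsilon,2]$ such that the following holds w.h.p. For every $\theta$ with $\|\theta\|^2=d$ and $\|\theta\|_\infty\le\delta$, some matrix $Q$ satisfies*
$$0\preceq Q\preceq KI/d,\qquad\operatorname{tr}Q=1,\qquad\sum_i\big(x_i^\top Qx_i-1-\varrho\theta_i\big)^2=o(d).$$

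*Proof.* Let $F$ be smooth and convex, with $F=0$ on $(-\infty,2-\epsilon]$ and $F'=1$ on $[2-\epsilon/2,\infty)$. Put $\Psi(\theta)=\operatorname{tr}F(H(\theta))$ and $\psi(v)=\mathbb EF(\sqrt v\,s)$, where $s$ has the semicircle law on $[-2,2]$. We claim that w.h.p.
$$\big|\Psi(\theta)-d\,\psi(\|\theta\|^2/d)\big|\le C\sum_i|\theta_i|^3+o(d)\quad\text{whenever }\|\theta\|_\infty\le1,\ \|\theta\|^2\le4d.\tag{9}$$

For $m=2,3$, the $m$th derivative of $\operatorname{tr}F$ in a direction $A$ is at most $C\|A\|_{\mathrm F}^m$ in absolute value. This follows from Fourier inversion for $F''$ and Duhamel's formula for the matrix exponential.

The matrix $(x_ix_i^\top-I)/d$ has zero diagonal and Frobenius norm at most $1$. Its entries above the diagonal are centered and uncorrelated, with variance $d^{-2}$. Replacing these matrices one at a time by Gaussian matrices of the same covariance changes $\mathbb E\Psi$ by at most $C\sum_i|\theta_i|^3$. Wigner's theorem now gives (9) with $\mathbb E\Psi$ in place of $\Psi$.

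As a function of $x_i/\sqrt d$ on the unit ball, $\Psi$ has gradient and Hessian bounded by $C|\theta_i|$. Adding $C|\theta_i|\|x_i\|^2/d$, which is constant on the cube, makes it convex. By Talagrand's convex concentration inequality, the $i$th Doob martingale increment of $\Psi$ is conditionally subgaussian with variance parameter $C\theta_i^2/d$. Hence
$$\mathbb P\big(|\Psi-\mathbb E\Psi|>td\big)\le2e^{-ct^2d^2}.$$
We also have $|\Psi(\theta)-\Psi(\theta')|\le2\|\theta-\theta'\|_1$. A union bound over a grid of mesh $1/n$, which has $e^{o(d^2)}$ points, proves (9). Convexity of $F$ was not used, so (9) also holds with $F'$ in place of $F$.

Now take $\theta$ as in the statement, and write $H=H(\theta)$. Put $m_0=\mathbb EF'(s)>0$ and $m_1=\mathbb E[sF'(s)]=2\psi'(1)$. Then $\operatorname{tr}F'(H)=(m_0+o(1))d$. For $Q=F'(H)/\operatorname{tr}F'(H)$, we have
$$\partial_i\Psi(\theta)=\frac{\operatorname{tr}F'(H)}d\,\big(x_i^\top Qx_i-1\big)\in[-1,1].$$
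Let $e=\nabla\Psi(\theta)-m_1\theta$, and let $u=te/\max\{1,\|e\|/\sqrt d\}$ for a fixed $t\in(0,1/4)$. Convexity of $\Psi$ and (9) give
$$\nabla\Psi(\theta)\cdot u\le\Psi(\theta+u)-\Psi(\theta)\le m_1\theta\cdot u+Ct^2d+o(d).$$
So $\min\{\|e\|^2,\sqrt d\,\|e\|\}\le Ctd+o(d)$. As $t$ is arbitrary, $\|e\|^2=o(d)$. The lemma follows with $\varrho=m_1/m_0$ and $K=2/m_0$. ∎

**Lemma 13.** *Under the same conditions on $n$, fix $K_0$. W.h.p., for every $y\in[-K_0,K_0]^n$ with $\|y\|_n=1$, some network with $v=0$ and cost at most $(1+o(1))\Lambda^{-1}\sqrt{n/d}$ has $\|g-y\|_n=o(1)$.*

*Proof.* Fix $\epsilon>0$. Fix a sample that satisfies Lemma 12 and $\frac1n\sum_ix_ix_i^\top\preceq2I$. Let $p_t$ be the density of $N(0,1-t)$. For a standard normal $N$, put
$$m(t)=\mathbb E\,p_t(\sqrt tN)^2=\frac1{2\pi\sqrt{1-t^2}}.$$

Let $w_0=0$ and $dw_t=Q_t^{1/2}dW_t$, where $W$ is a Brownian motion. The matrix $Q_t$ is updated at multiples of $1/d$. At such a time, set $u_i=y_i\,p_t(w_t\cdot x_i)$. If $t\le1-\epsilon$ and $\|u\|_n\ge1/4$, take the matrix given by Lemma 12 for $\theta=\sqrt{d/n}\,u/\|u\|_n$. Otherwise take $I/d$. Expectations below are over $W$.

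Put $v_i(t)=x_i^\top Q_tx_i-1$. At all times,
$$\frac1n\sum_iv_i(t)^2=O(d/n),\qquad\frac1{n^2}\sum_{i,j}(x_i^\top Q_tx_j)^2\le4\|Q_t\|_{\mathrm F}^2=O(1/d).$$
For a test function $\phi$ with bounded second derivatives, Itô's formula applied to its heat flow gives
$$\big|\mathbb E\phi(w_t\cdot x_i,w_t\cdot x_j)-\mathbb E\phi(\sqrt tN,\sqrt tN')\big|\le C\int_0^t\mathbb E\big(|v_i(s)|+|v_j(s)|+|x_i^\top Q_sx_j|\big)\,ds,$$
where $N'$ is an independent copy of $N$. The right side is $o(1)$ on average over $i,j$.

Apply this to $\phi=p_t^2\otimes1$ and $\phi=p_t^2\otimes p_t^2$. Uniformly in $t\le1-\epsilon$, it follows that $\|u\|_n^2\to m(t)$ in mean square, and that $\mathbb Ep_t(w_t\cdot x_i)^2\to m(t)$ on average over $i$.

The network $g_0(x)=\mathbb E\varphi(w_1\cdot x)-1/\sqrt{2\pi}$ has cost at most $\mathbb E\|w_1\|\le1$. Itô's formula for $(t,z)\mapsto\mathbb E\varphi(z+\sqrt{1-t}\,N)$ gives
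$$g_0(x_i)=\frac12\int_0^1\mathbb E\big[p_t(w_t\cdot x_i)\,v_i(t)\big]\,dt.$$
The integrand vanishes for $t>1-\epsilon+1/d$. Before that time, $p_t(w_t\cdot x_i)$ is bounded, and it changes by $O(d^{-1/2})$ in root mean square between updates. Substituting the conclusion of Lemma 12 for $v_i$ yields
$$\Big\|\sqrt{n/d}\,g_0-\Big(\frac\varrho2\int_0^{1-\epsilon}\sqrt{m(t)}\,dt\Big)y\Big\|_n=o(1).$$
The coefficient of $y$ tends to $\Lambda$ as $\epsilon\to0$. Rescaling $g_0$ proves the lemma. ∎

**Lemma 14.** *Let $m$ be large and $m\le n\le m^2$. Fix $r\in\mathbb R^n$, and let $x_1,\dots,x_n$ be i.i.d. uniform on $\{\pm1\}^m$. There is a network $g$, depending on the sample, with $v=0$, cost at most $C\|r\|/\sqrt m$, and*
$$\mathbb E\sum_i(g(x_i)-r_i)^2\le C\,\frac{n\log n}{m^2}\,\|r\|^2.$$

*Proof.* By splitting signs and scaling, assume $r\ge0$ and $\|r\|^2=m$. The events used below fail with probability $O(1/m)$. On failure we take $g=0$, which is within the error bound. Put $b=8\sqrt{\log n}$.

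*Large entries.* The set $\mathcal I=\{i:r_i>b\}$ has size $o(m)$. So the matrix with rows $(x_i)_{i\in\mathcal I}$ has least singular value at least $\sqrt m/2$. The least-norm solution of $w\cdot x_i=r_i+b$, $i\in\mathcal I$, has $\|w\|\le4$ and is independent of the other examples. By Hoeffding's inequality, $w\cdot x_j\le b$ for all $j\notin\mathcal I$. Thus $\varphi(w\cdot x-b)$ fits $r\mathbf 1_{\mathcal I}$ exactly.

*Small entries.* We may now assume $0\le r\le b$ and $\|r\|^2\le m$. Let $\theta_i=2Ar_i+r_i^2$ for a large constant $A$, and put $Q=(A^2I+H(\theta))/m$, with $H$ formed in dimension $m$.

For $u\ge0$, we have $H(u)\succeq-(\|u\|_1/m)I$. So $H(r^2)$ and $H(r\mathbf 1_{r>1})$ are both at least $-I$. Bernstein's inequality on a net of the sphere gives $\|H(r\mathbf 1_{r\le1})\|_{\mathrm{op}}\le C$. Hence $Q\succeq0$ when $A$ is large enough.

The function
$$\sqrt{x^\top Qx}-A=\sqrt{2\pi}\;\mathbb E_{w\sim N(0,Q)}\varphi(w\cdot x)-A$$
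is a network of cost at most $\sqrt{2\pi}A$. Its error at $x_i$ is at most the absolute value of
$$x_i^\top Qx_i-(A+r_i)^2=-\frac{\theta_i}m+\sum_{j\ne i}\theta_j\frac{(x_i\cdot x_j)^2-m}{m^2}.$$
This has second moment at most $2\|\theta\|^2/m^2\le Cb^2/m$. Summing over $i$ proves the lemma. ∎

*Proof of Proposition 5.* Here $n=O(d^2/\log^4d)$. Fix $\epsilon>0$ and reserve $\lfloor\epsilon d\rfloor$ coordinates outside $S$. Apply Lemma 13 on the other coordinates, noting that $\|h\|_n\to1$. The residual $r$ has $\|r\|=o(\sqrt n)$ w.h.p., and it is independent of the reserved coordinates.

Use half of the reserved coordinates as one block, and split the rest into $L=\lceil\log d\rceil$ nearly equal blocks. Apply Lemma 14 on each block in turn to the current residual. The first round multiplies its root-mean-square norm by $O(\log^{-3/2}d)$, and each later round by $O(\log^{-1/2}d)$. Given $r$, the expected total cost is $O(\|r\|/\sqrt d)=o(\sqrt{n/d})$, and the final residual has norm $d^{-\omega(1)}$ w.h.p.

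The examples are distinct w.h.p., and $\varphi(x_i\cdot x-d+1)$ is the indicator of $x_i$ on the cube. Each such function costs $\sqrt d$, so they remove the final residual at cost $o(1)$. Letting $\epsilon\to0$ completes the proof. ∎

## Appendix B. Proof of Theorem 8

For a neuron $a=(w,b)$, put $u=w_{S^c}$ and $\tau=\|u\|$. Let $e$ be the part of $u$ whose entries have magnitude at most $k^{-1/2}/100$. Then $u-e$ has $O(k)$ nonzero entries.

**Lemma 15.** *The gap $G(a)=1/R_k-|\hat r_a(S)|$ satisfies*
$$G(a)\ge c\max\Big\{\frac{\tau^2}k,\ \min\Big\{\frac{\|e\|}{\sqrt k},\frac1k\Big\}\Big\}.$$

*Proof.* Lemma 2 gives $|\hat r_a(S)|\le\sqrt{1-\tau^2}/R_k$, and hence the first bound.

For the second, assume $e\ne0$. Choose a subvector $e'$ of $e$ whose norm $\rho$ lies between $\min\{\|e\|,k^{-1/2}/100\}$ and $k^{-1/2}/50$. Put $\omega(t)=\prod_j|\cos te_j'|$. By (3) and Hölder's inequality,
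$$|\hat r_a(S)|\le\frac1k\sum_{j\in S}A_j,\qquad A_j=\frac1\pi\int_0^\infty|\sin tw_j|^k\,\omega(t)\frac{dt}{t^2}\le I_k|w_j|.$$
On $[1/(2\rho),1/\rho]$, we have $\omega\le\exp(-1/8)$. If $|w_j|\ge1/(2\sqrt k)$, this interval spans at least three periods of $|\sin tw_j|$, so $A_j\le I_k|w_j|-c\rho/\sqrt k$. This proves the bound when at least half of the $j\in S$ have $|w_j|\ge1/(2\sqrt k)$. Otherwise $\|w_S\|_1\le(\frac14+\frac1{\sqrt2})\sqrt k$, and Lemma 2 gives $G(a)\ge0.04/R_k$. ∎

*Proof of Theorem 8.* Write $x=(p,z)$, with $p=x_S$ and $z=x_{S^c}$. Recall that $\sqrt{d/n}=\Theta(1/k)$. All probabilistic estimates below hold w.h.p.

**Step 1: the certificate.** Each pattern $p$ occurs $n_p=2^{-k}n(1+O(d^{-1/5}))$ times in the sample. Put $\alpha_i=2^{-k}y_i/n_{p_i}$ and $\alpha(g)=\sum_i\alpha_ig(x_i)$. Then $\alpha(g)=\hat g(S)$ whenever $g$ depends only on $p$.

Let $\bar z_i$ be $z_i$ minus the mean of $z$ over the examples with pattern $p_i$. The $n$-row matrix of these means is a rank-$2^k$ projection of an independent sign matrix, so its operator norm is $O(\sqrt d)$. Hence $\Sigma=\frac1n\sum_i\bar z_i\bar z_i^\top\succeq I/2$. Also $s=\sum_i\alpha_iz_i$ has norm $O(1/k)$. Define
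$$\alpha_i'=\alpha_i-\tfrac1n\bar z_i^\top\Sigma^{-1}s.$$
The functional $\alpha'$ agrees with $\alpha$ on functions of $p$, and it annihilates every affine function.

**Step 2: fluctuation bounds.** Let $B:\{\pm1\}^S\to\mathbb R$. Let $q=q_{B,u}$ be $\varphi(B(p)+u\cdot z)$ minus its $L^2$ projection onto the span of the functions of $p$ and the coordinates of $z$. We claim that, uniformly in $B$ and $\|u\|\le1$,
$$|\alpha(q)|\le\frac{C\tau}k,\qquad|\alpha(q)|\le\frac{C\|e\|}k+d^{-1/5},\qquad\Big\|\frac1n\sum_i\bar z_i\,q(x_i)\Big\|\le\tau k^{-2/3}.\tag{10}$$

The function $q$ is positively homogeneous in $(B,u)$, so for the first and third bounds we may take $\tau=1$. Truncating $B$ to $[-\sqrt d,\sqrt d]$ does not change $q$. Given the patterns, $\alpha(q)$ is centered, with subgaussian increments of size
$$C\min\{1,\|B-B'\|_\infty+\|u-u'\|\}/\sqrt n.$$
For $1/d\le\rho\le1$, Dudley's tail bound shows that, with probability at least $1-1/d$,
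$$\sup_{\|e\|\le\rho}|\alpha(q)|\le C\big(\rho\sqrt d+\sqrt{2^k\log d}\,\big)/\sqrt n.$$
Taking $\rho=1$ gives the first bound in (10). A union bound over dyadic $\rho$ gives the second, because $2^k\le\sqrt d$.

For the third bound, replacing $\bar z_i$ by $z_i$ costs $O(1/k)$, since $\|q\|_n\le C$. For a unit vector $\nu$, the variable $(\nu\cdot z)q(x)$ is centered and subexponential. Bernstein's inequality on a net of mesh $1/k$ in $(\nu,u,B)$ bounds its empirical mean by $C\sqrt{\log k}/k$. The discretization error is $O(1/k)$ by Cauchy–Schwarz. This proves (10).

**Step 3: strict dual feasibility.** Take $B(p)=w_S\cdot p+b$. Step 1 and the third bound in (10) give
$$\alpha'(r_a)=\hat r_a(S)+\alpha(q)+O(\tau k^{-5/3}).$$
We show that $|\alpha'(r_a)|<1/R_k$ whenever $\tau>0$. By Lemma 15, there is a constant $c_0>0$ such that, for large $k$, $\|e\|\le c_0$ implies $C\|e\|/k\le G(a)/3$.

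- If $\|e\|\le c_0$ and $u=e$, the first bound in (10) shows that the two error terms total at most $2G(a)/3$.
- If $\|e\|\le c_0$ and $u\ne e$, then $\tau\ge k^{-1/2}/100$. Hence $d^{-1/5}+\tau k^{-5/3}=o(\tau^2/k)$. The second bound in (10) again makes the total error at most $2G(a)/3$.
- If $\|e\|>c_0$, then $G(a)\ge c/k$. Since $\tilde r_a-q$ depends only on $p$,
$$\alpha(q)=\alpha(\tilde r_a)-\hat r_a(S)=\sqrt{d/n}\,Z_y(a)+O(d^{-1/5}).$$
For $a\in\mathcal A_1$, this is $o(1/k)$ by Lemma 1, which is less than the gap. For $a\in\mathcal A_0$, we have $\hat r_a(S)=o(1/k)$, and Proposition 4 gives $|\alpha'(r_a)|\le(\gamma^{-1/2}+o(1))/R_k$.

If $\tau=0$, then $\alpha'(r_a)=\hat r_a(S)$. By Lemma 2, we conclude that $|\alpha'(r_a)|\le1/R_k$ for all $a$, with equality only if $w\in\mathcal V$.

**Step 4: recovery.** A minimum-cost interpolant has $|\mu|\le R_k$ by Lemma 2. Therefore
$$1=\alpha'(g)=\int\alpha'(r_a)\,d\mu\le|\mu|/R_k\le1.$$
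So $|\mu|=R_k$, and $\mu$ is concentrated on neurons with $w\in\mathcal V$. Thus $g$ is a function of $p$ plus $v_{S^c}\cdot z$. The labels depend only on $p$, so $v_{S^c}\cdot\bar z_i=0$ for every $i$. Since $\Sigma$ is invertible, $v_{S^c}=0$. Every pattern occurs in the sample, and hence $g=\chi_S$ on the cube. ∎
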